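# How close can a quadratic distance come to the misclassification error?

Claude

*Autonomous unpublished manuscript*

**Abstract** Meilă (2012) compared the Misclassification Error distance $d_{ME}$ between clusterings with two squared Euclidean ("quadratic") distances, obtaining constants that depend on the cluster sizes. We ask what the best quadratic distance can achieve with a constant independent of the number of points, the number of clusters and their sizes. We give an explicit quadratic distance $Q$ with $d_{ME}\le Q\le 2.325\,d_{ME}$ for all pairs of clusterings, and prove that no quadratic distance achieves a constant below $50/23>2.17$.

If the left inequality is kept for all pairs, and the right one is required only when $d_{ME}$ is at most $\varepsilon$ times the smallest cluster proportion, then the best constant is $2+\Theta(\sqrt\varepsilon)$ as $\varepsilon\to0$. For Hamming distances between label vectors, where each clustering is labeled separately using shared randomness, the best constant is exactly 3, both locally and globally.

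**Keywords** Clustering · Misclassification error · Local equivalence · Metric embeddings · Lower bounds

## 1 Introduction and motivation

### 1.1 Why quadratic distances?

The distance $d_{ME}$ is the fraction of points that must move to turn one clustering into another. It is easy to interpret, but it involves an optimal matching that changes with the pair being compared. A *quadratic* distance $\|f(X)-f(Y)\|^2$ represents each clustering by a single vector, which can be averaged, projected or stored for later comparison. It is therefore useful to know how much is lost when $d_{ME}$ is replaced by a quadratic distance.

Meilă (2012) studied this question for the pair-counting Hamming distance $d_H$ and for $d^2_{\chi^2}$. Her bounds depend on the extreme cluster proportions $p_{min},p_{max}$, and those that control $d_{ME}$ apply near zero. She asked about global versions.

For these two distances, some dependence on the sizes is unavoidable. Merging two singletons and moving a point between two clusters of size $n/2$ both give $d_{ME}=1/n$. Yet $d_H$ differs between these two moves by a factor of order $n$, and so does $d^2_{\chi^2}$. Here we let the quadratic distance itself vary, and ask how far such comparisons can be improved.

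### 1.2 Earlier work

Later analyses of clustering algorithms also convert matrix distances to misclassification rates with size-dependent factors (e.g., Giraud and Verzelen 2018, Lemma 11). When both clusterings have $K$ equal clusters, an inequality of Marcus and Ree (1959) gives $d_{ME}\le d^2_{\chi^2}/K$. Our Lemma 7 adapts the fractional matching argument behind that inequality. Scoring each point by the overlap of its two clusters, as our construction does, is also the idea of the element-centric index of Gates et al. (2019).

Liu et al. (2026) bound the embedding distortion of the pair-counting distance between cluster size profiles, which is a different metric space. We know of no earlier study of the optimal constants for $d_{ME}$. Our lower bounds start from the principle, used by Khot and Naor (2006) for quotients of the cube, that symmetry suppresses low-degree terms. This accounts for the number 2. To go beyond 2, we compare clusters of different sizes.

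The labeling rule in Sect. 7 is the min-hash of Broder (1997), applied to each cluster; see also Charikar (2002). Bavarian et al. (2020) prove min-hash optimal when the output must be an element of the input set. Our labels are arbitrary and may depend on the entire clustering. Li et al. (2023) prove a logarithmic lower bound for assigning distinct slots to keys when slots are scarce, whereas our supply of labels is unlimited.

### 1.3 Local equivalence, global equivalence, and a summary of the results

For $0<\varepsilon\le\infty$, consider the requirements

$$
\begin{aligned}
Q(X,Y)&\ge d_{ME}(X,Y)&&\text{for all }X,Y,\\
Q(X,Y)&\le\beta\, d_{ME}(X,Y)&&\text{whenever }d_{ME}(X,Y)\le\varepsilon\,p_{min},
\end{aligned}\tag{1.1}
$$

where $p_{min}$ refers to $X$. The first makes $Q$ an unconditional certificate for $d_{ME}$. The second says that the certificate is accurate within radius $\varepsilon$. The case $\varepsilon=\infty$ is global equivalence.

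| Sections | Distances allowed | Radius | Best $\beta$ valid for all $n$ |
|---|---|---|---|
| 3, 5 | all quadratic | $\infty$ | between $50/23$ and $93/40$ |
| 3, 6 | all quadratic | $\varepsilon\to0$ | $2+\Theta(\sqrt\varepsilon)$ |
| 7 | from labeling rules | any | exactly 3 |

Both lower bounds for quadratic distances rest on a reduction proved in Sect. 4.

## 2 Definitions and representation

Let $X,Y$ be partitions of $[n]$, with any numbers of nonempty clusters. Write $p_{xy}$ for the fraction of points in cluster $x$ of $X$ and cluster $y$ of $Y$, and $p_x,p'_y$ for the marginals. A *table* is a finite nonnegative matrix. A *matching* is a set of cells with at most one in each row and each column.

**Definition 1** For a table $P$, let $\delta(P)$ be its total mass minus the largest mass of a matching. Then $d_{ME}(X,Y)=\delta([p_{xy}])$.

**Definition 2** A *quadratic distance* is a function $Q(X,Y)=\|f(X)-f(Y)\|^2$, where $f$ maps the partitions of $[n]$ to a Euclidean space. A number $\beta$ is *attainable at radius* $\varepsilon$ if for every $n$ some quadratic distance satisfies (1.1). The infimum of these numbers is $\beta(\varepsilon)$.

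We do not assume that $f$ is efficiently computable or that $Q$ is a function of the table. The next lemma collects what we need about matchings.

**Lemma 3** *Let $d=d_{ME}(X,Y)$ and let $M$ be an optimal matching with no empty cells. For $(x,y)\in M$, put $a_{xy}=p_x/p_{xy}-1$ and $b_{xy}=p'_y/p_{xy}-1$.*

1. *If $z\ge0$ has all row and column sums at most 1, then $\sum p_{xy}z_{xy}\le1-d$.*
2. *Both $\sum_Mp_{xy}a_{xy}$ and $\sum_Mp_{xy}b_{xy}$ are at most $d$.*
3. *If $w\ge0$, $L\ge0$, and $1-w_{xy}\le L(a_{xy}+b_{xy})$ on $M$, then $1-\sum p_{xy}w_{xy}\le(1+2L)d$.*

*Proof* By the Birkhoff–von Neumann theorem, $z$ is a convex combination of matchings, which gives part 1. For part 2, $\sum_M(p_x-p_{xy})\le1-(1-d)$, and likewise for columns. For part 3, split $\sum p_{xy}(1-w_{xy})$ into two sums. The cells outside $M$ contribute at most $d$, and those in $M$ at most $2Ld$. □

## 3 A quadratic distance globally equivalent to $d_{ME}$

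For $\gamma>0$, define

$$
Q_\gamma(X,Y)=1-\sum_{x,y}p_{xy}w_{xy},\qquad 
w_{xy}=\frac{p_{xy}}{\sqrt{p_xp'_y}}\exp\Big(-\gamma\ln^2\frac{p_x}{p'_y}\Big).
$$

**Theorem 4** *Each $Q_\gamma$ is a quadratic distance, and all pairs of clusterings satisfy*

$$\tfrac89\,d_{ME}\le Q_{3/5}\le\tfrac{31}{15}\,d_{ME}.$$

*Hence $\beta(\infty)\le93/40$. Moreover, $\beta(\varepsilon)\le2+2\sqrt\varepsilon$ for $0<\varepsilon\le\frac12$.*

**Example 5** If $X$ and $Y$ both have $K$ equal clusters, then $Q_\gamma=d^2_{\chi^2}/K=Kd_H$. Thus $Q_\gamma$ extends both classical distances from the balanced case.

*Geometric ideas* In $d_H$ the term $p_{xy}^2$ is not normalized, and in $d^2_{\chi^2}$ it is divided by $p_xp'_y$. The intermediate normalization by $\sqrt{p_xp'_y}$ gives each point the same weight. The Gaussian factor then keeps the row and column sums of $w$ from rising much above 1, so that $w$ is almost a fractional matching.

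**Lemma 6** *$Q_\gamma$ is quadratic.*

*Proof* The Gaussian kernel is positive definite, so there are unit vectors $g(1),\dots,g(n)$ with $\langle g(s),g(t)\rangle=e^{-\gamma\ln^2(s/t)}$. Let $A_x$ be the indicator vector of cluster $x$ and $n_x$ its size. Put

$$f(X)=\frac1{\sqrt{2n}}\sum_x\frac{A_x\otimes A_x\otimes g(n_x)}{\sqrt{n_x}}.$$

Then $\langle f(X),f(Y)\rangle=\frac12\sum p_{xy}w_{xy}$ and $\|f(X)\|^2=\frac12$. □

**Lemma 7** *If $\kappa=e^{1/(16\gamma)}<2$, then $Q_\gamma\ge(2-\kappa)d_{ME}$.*

*Proof* With $r=\ln(p_x/p'_y)$, we have $w_{xy}=(p_{xy}/p_x)e^{r/2-\gamma r^2}\le\kappa p_{xy}/p_x$. So the row sums of $w$ are at most $\kappa$, and by symmetry so are the column sums. Also $w_{xy}\le1$. Put

$$z_{xy}=\frac{(w_{xy}-(\kappa-1))_+}{2-\kappa}.$$

A row or column of $z$ with at most one positive entry sums to at most 1. One with two or more positive entries sums to at most $(\kappa-2(\kappa-1))/(2-\kappa)=1$. Lemma 3(1) now gives

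$$\sum p_{xy}w_{xy}\le\kappa-1+(2-\kappa)(1-d_{ME})=1-(2-\kappa)d_{ME}.\qquad\square$$

*Proof of Theorem 4* Let $H(r)=e^{-r/2-\gamma r^2}$. For a cell of $M$, put $r=\ln(1+a_{xy})$ and $r'=\ln(1+b_{xy})$. Both are nonnegative, so

$$w_{xy}=e^{-(r+r')/2-\gamma(r-r')^2}\ge H(r)H(r').$$

Hence $1-w_{xy}\le(1-H(r))+(1-H(r'))$. To apply Lemma 3(3), it suffices to prove $1-H(r)\le L(e^r-1)$ for all values of $r,r'$ that occur.

Take $\gamma=3/5$ and write $v=r/2+3r^2/5$. We have $1-e^{-v}\le2v/(2+v)$. Using $e^r-1\ge r+r^2/2+r^3/6$,

$$
\begin{aligned}
\tfrac8{15}(2+v)(e^r-1)-2v&\ge r\left[\tfrac8{15}\left(2+\tfrac32r+\tfrac{71}{60}r^2\right)-1-\tfrac65r\right]\\
&=r\left[\tfrac1{15}(1-3r)^2+\tfrac7{225}r^2\right]\ge0.
\end{aligned}
$$

So $L=8/15$ works, giving the factor $31/15$. The factor $8/9$ follows from Lemma 7, since $5/48<2/19\le\ln(10/9)$.

Now let $d_{ME}\le\varepsilon p_{min}$ with $\varepsilon\le\frac12$. By Lemma 3(2), the cells of $M$ have $p_{xy}\ge p_{min}/2$ and $a_{xy},b_{xy}\le2\varepsilon$. Since $1-H(r)\le r/2+\gamma r^2$, we may take $L=\frac12+2\gamma\varepsilon$.

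Choose $\gamma=1/(4\sqrt\varepsilon)$. Then $\kappa=e^{\sqrt\varepsilon/4}\le1+0.28\sqrt\varepsilon$, and $Q_\gamma/(2-\kappa)$ satisfies (1.1) with

$$\beta=\frac{2+\sqrt\varepsilon}{1-0.28\sqrt\varepsilon}\le2+2\sqrt\varepsilon.\qquad\square$$

## 4 An attainable constant is attained by a sum over cells

The distance $Q_\gamma$ is a sum of contributions from individual cells. For lower bounds, we show that arbitrary quadratic distances can be replaced by such a sum.

**Theorem 8** *Let $\beta$ be attainable at radius $\varepsilon$, and let $S\subset(0,\infty)$ be finite. There are vectors $v_m(s)$, for $m\ge1$ and $s\in S$, with the following properties. The numbers $c_m(s)=\|v_m(s)\|^2$ satisfy $\sum_mm\,c_m(s)<\infty$. For $0\le u\le1$, put*

$$\rho_{s,t}(u)=\sum_{m\ge1}\left[\frac{c_m(s)+c_m(t)}2-u^{m-1}\langle v_m(s),v_m(t)\rangle\right],\tag{4.1}$$

*with $0^0=1$. For a table $P$ with row sums $s_x\in S$ and column sums $t_y\in S$, put*

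$$D(P)=\sum_{x,y}P_{xy}\,\rho_{s_x,t_y}\Big(\frac{P_{xy}}{\sqrt{s_xt_y}}\Big).$$

*Then every such table satisfies $D(P)\ge\delta(P)$. If $2\delta(P)<\varepsilon\min S$, it also satisfies $D(P)\le\beta\,\delta(P)$.*

Each term of (4.1) is nonnegative, and $\rho_{s,t}$ is continuous.

*Proof outline* We evaluate $f$ on random clusterings with $N$ clusters of each relative size $s\in S$. For large $N$, the low-degree part of $f$ has an almost orthogonal expansion in events of the form "these $m$ points share a cluster". Placing copies of $P$ on all the clusters gives the lower bound. Placing a single copy gives the upper bound.

*Proof of Theorem 8*

**Step 1: random clusterings.** Fix integers $R,N$. Let $\Omega=S\times[N]$ and $Z=\sum_{s\in S}s$. Call $(s,j)\in\Omega$ a *name of size $s$*, and give it probability $\mu(s,j)=s/(NZ)$. A string in $\Omega^n$ defines a clustering, so we may regard the map $f$ satisfying (1.1) as a function on $\Omega^n$. It is invariant under size-preserving permutations of the names. Below, $o(1)$ refers to $n\to\infty$ with everything else fixed.

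Call a string *good* if every name occurs at least $n\mu_{min}/2$ times. Let $\omega,\omega'$ be good and $n$ large. Choose disjoint coordinate sets $I,I'$ on which $\omega$ and $\omega'$, respectively, show each name $\lceil1/\varepsilon\rceil$ times. Change $\omega$ into $\omega'$ one coordinate at a time, starting with $I'$. The upper bound in (1.1) applies at every step, so

$$\|f(\omega)-f(\omega')\|^2\le\big(n\sqrt{\beta/n}\big)^2=\beta n.$$

On the other strings, redefine $f$ to equal its value at one fixed good string. This preserves invariance and changes $f$ with exponentially small probability. All squared distances are now at most $\beta n$.

Let $W$ be a symmetric table on $\Omega\times\Omega$ with marginals $\mu$. Draw the pairs $(\omega_i,\omega'_i)$ independently from $W$, and let $\mathcal E(W)=\mathbb E\|f(\omega)-f(\omega')\|^2$. The empirical table is exponentially concentrated around $W$, and $\delta$ is continuous. Therefore

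$$
\begin{aligned}
\mathcal E(W)&\ge\delta(W)-o(1),\\
\mathcal E(W)&\le\beta\,\delta(W)+o(1)\quad\text{if }\delta(W)<\varepsilon\mu_{min}.
\end{aligned}\tag{4.2}
$$

**Step 2: decomposition by degree.** Write $f=\sum_{J\subseteq[n]}f_J$, where $f_J$ depends only on the coordinates in $J$ and has mean zero in each of them (Efron and Stein 1981). By uniqueness, each $f_J$ is invariant. Put

$$F_J(\omega_J)=f_J(\omega_J)\prod_{i\in J}\sqrt{\mu(\omega_i)},\qquad T_{ab}=\frac{W_{ab}}{\sqrt{\mu(a)\mu(b)}}.$$

The matrix $T$ is symmetric, has norm 1, and fixes $\sqrt\mu$. So terms with different $J$ are uncorrelated, and

$$\mathcal E(W)=2\sum_{J\ne\emptyset}\langle F_J,(I-T^{\otimes J})F_J\rangle.\tag{4.3}$$

Each inner product lies between 0 and $2\|F_J\|^2$.

Resampling coordinate $i$ moves the clustering by at most $1/n$. It moves $f$ by $2\sum_{J\ni i}\|F_J\|^2$ in mean square. Summing over $i$ gives

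$$2\sum_J|J|\,\|F_J\|^2\le\beta+o(1).\tag{4.4}$$

In particular, the sets with $|J|>R$ contribute at most $2\beta/R+o(1)$ to (4.3).

**Step 3: the test tables.** Given $P$, form $\begin{pmatrix}0&P\\P^T&0\end{pmatrix}$. Append diagonal entries until each $s\in S$ occurs as a row sum the same number of times, say $k$. The result $\hat P$ is a symmetric table indexed by $S\times[k]$. Since $\rho_{s,s}(1)=0$, it satisfies $\delta(\hat P)=2\delta(P)$ and $D(\hat P)=2D(P)$.

Suppose $k$ divides $N$, and split $\Omega$ into $N/k$ groups, each a copy of $S\times[k]$. Let $W_\theta$ be block diagonal, equal to $\hat P/(NZ)$ on a fraction $\theta$ of the groups and to $\operatorname{diag}\mu$ on the rest. Let $T_\theta$ be the corresponding matrix $T$. Then

$$\delta(W_\theta)=\theta\,\delta(\hat P)/(kZ).$$

If $2\delta(P)<\varepsilon\min S$, the upper bound in (4.2) applies to $\theta=k/N$.

**Step 4: almost orthogonal coordinates.** Let $1\le|J|\le R$. For a partition $\pi$ of $J$ and $\sigma\in S^\pi$, consider the event that on each block $B\in\pi$ the string $\omega_J$ is constant, with a value of size $\sigma_B$. Let $e_{\pi,\sigma}$ be $N^{-|\pi|/2}$ times its indicator.

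The orbits of strings under renaming are the events of this form with the added condition that different blocks have different values. By inclusion–exclusion, the $e_{\pi,\sigma}$ therefore span the invariant functions. Write

$$F_J=\sum_{\pi,\sigma}e_{\pi,\sigma}\,z_{J,\pi}(\sigma),$$

with vector coefficients $z_{J,\pi}(\sigma)$.

Consider $\langle e_{\pi,\sigma},T_\theta^{\otimes J}e_{\pi',\sigma'}\rangle$. The sum over names factors over the blocks of the join $\pi\vee\pi'$. Within one factor, a nonzero term has all its names in one group. So each factor is $N$ times an affine function of $\theta$ that does not depend on $N$. The inner product is thus

$$N^{|\pi\vee\pi'|-(|\pi|+|\pi'|)/2}\times(\text{a polynomial in }\theta\text{ independent of }N).\tag{4.5}$$

If $\pi\ne\pi'$, the exponent is at most $-\frac12$. If $\pi=\pi'$, the inner product is the $(\sigma,\sigma')$ entry of

$$\bigotimes_{B\in\pi}\big((1-\theta)I+\theta\tau_{|B|}\big),\qquad 
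\tau_m(s,t)=\frac1k\sum_{i,j\le k}\Big(\frac{\hat P_{(s,i),(t,j)}}{\sqrt{st}}\Big)^m.\tag{4.6}$$

Each $\tau_m$ is a symmetric $S\times S$ matrix of norm at most 1. Indeed, it is the compression of $T_1^{\otimes m}$ to the orthonormal vectors $e_{\pi,\sigma}$ with a single block.

In what follows, implied constants may depend on $R,S,P,\beta$, but not on $N$ or $n$. Taking $\theta=0$ shows that the Gram matrix of the $e_{\pi,\sigma}$ is $I+O(N^{-1/2})$. Hence

$$\sum_\pi\|z_{J,\pi}\|^2=(1+O(N^{-1/2}))\|F_J\|^2.\tag{4.7}$$

**Step 5: one expression for both bounds.** For a symmetric $S\times S$ matrix $A$, let $A_B$ denote its action on the index $\sigma_B$. Define symmetric matrices $G_m$ by

$$\operatorname{tr}(G_mA)=2\sum_{1\le|J|\le R}\ \sum_\pi\ \sum_{B\in\pi,\,|B|=m}\langle z_{J,\pi},A_Bz_{J,\pi}\rangle.$$

They are positive semidefinite and do not depend on $P$. By (4.4) and (4.7),

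$$\sum_mm\operatorname{tr}G_m\le\beta+O(N^{-1/2})+o(1).\tag{4.8}$$

Put $\Phi=\sum_m\operatorname{tr}\big(G_m(I-\tau_m)\big)$.

For numbers in $[-1,1]$, telescoping gives $1-\prod\lambda_i\le\sum(1-\lambda_i)$. By simultaneous diagonalization,

$$I-\bigotimes_B\tau_{|B|}\preceq\sum_B(I-\tau_{|B|})_B.$$

Using (4.3)–(4.7) with $\theta=1$, we obtain

$$\mathcal E(W_1)\le\Phi+2\beta/R+O(N^{-1/2})+o(1).\tag{4.9}$$

Next take $\theta=k/N$, and consider the form $\theta^{-1}(I-T_\theta^{\otimes J})$ on the vectors $e_{\pi,\sigma}$. Its entries are difference quotients of (4.5), so those with $\pi\ne\pi'$ are $O(N^{-1/2})$. By (4.6), its block for $\pi=\pi'$ is $\sum_B(I-\tau_{|B|})_B+O(1/N)$. Dropping the nonnegative terms with $|J|>R$ from (4.3) gives

$$\Phi\le\theta^{-1}\mathcal E(W_\theta)+O(N^{-1/2}).\tag{4.10}$$

**Step 6: limits.** Let $n\to\infty$, then $N\to\infty$ through factorials, then $R\to\infty$. At each stage, use (4.8) to pass to a subsequence along which every $G_m$ converges. These choices do not depend on $P$. By (4.8), the tails of the series $\Phi$ are uniformly small, so $\Phi$ converges too.

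In the limit, (4.2) and (4.9) give $kZ\Phi\ge\delta(\hat P)$. When $2\delta(P)<\varepsilon\min S$, (4.2) and (4.10) give $kZ\Phi\le\beta\,\delta(\hat P)$.

Finally, choose vectors with $\langle v_m(s),v_m(t)\rangle=ZG_m(s,t)/\sqrt{st}$. Writing $s_a$ for the row sums of $\hat P$, we have

$$
\begin{aligned}
kZ\operatorname{tr}G_m&=\sum_{a,b}\hat P_{ab}\frac{c_m(s_a)+c_m(s_b)}2,\\
kZ\operatorname{tr}(G_m\tau_m)&=\sum_{a,b}\hat P_{ab}\Big(\frac{\hat P_{ab}}{\sqrt{s_as_b}}\Big)^{m-1}\langle v_m(s_a),v_m(s_b)\rangle.
\end{aligned}
$$

Thus $kZ\Phi=D(\hat P)=2D(P)$, which completes the proof. □

The next two sections share three test tables. Write $c(s)=\sum_{m\ge2}c_m(s)=\rho_{s,s}(0)$.

**Lemma 9** *In Theorem 8, every $s\in S$ satisfies*

$$c(s)\ge1,\qquad\sum_{m\ge2}m\,c_m(s)\le\beta.\tag{4.11}$$

*If $s,t\in S$, $s<t<2s$, and $t/s$ is rational, then*

$$t\,\rho_{s,t}\Big(\tfrac12\sqrt{t/s}\Big)+(2s-t)\,c(s)\ge2s-t/2.\tag{4.12}$$

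*Proof* The $k\times k$ table with all entries $s/k$ gives $\rho_{s,s}(1/k)\ge1-1/k$. Letting $k\to\infty$ yields $c(s)\ge1$.

For small $\xi>0$, the table $s\begin{pmatrix}1-\xi&\xi\\\xi&1-\xi\end{pmatrix}$ gives

$$\sum_{m\ge2}c_m(s)\big(1-(1-\xi)^m-\xi^m\big)\le\beta\xi.$$

Divide by $\xi$ and apply Fatou's lemma as $\xi\to0$.

For (4.12), take a table with $2k$ columns. It has $k$ rows with two entries $t/2$ each, in disjoint pairs of columns. It has $k(2s-t)/s$ further rows with all entries $s/(2k)$, where $k$ is chosen to make this number an integer. The columns and the further rows all sum to $s$. A matching has mass at most $kt/2+s/2$. Divide $D\ge\delta$ by $k$ and let $k\to\infty$. □

## 5 The global constant is at least 50/23

**Theorem 10** *$\beta(\infty)\ge50/23$.*

*Geometric ideas* Consider clusters whose sizes are in the ratio $5:8$. The upper bound in (1.1) forces a small cluster to be close to a large one containing it. The lower bound forces it to be far from a large one of which it holds exactly half. The term $m=2$ of (4.1) treats both situations with the same inner product. Higher terms can distinguish them, but (4.11) charges more for those terms than they gain.

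**Lemma 11** *Let $u=\sqrt{5/8}$. For any $s,t\in S$, the function $\rho=\rho_{s,t}$ satisfies*

$$8\rho(\tfrac45u)+c(s)+c(t)-\tfrac{16}{25}\big(10\rho(u)+3\rho(0)\big)\le\tfrac{21}{25}\beta.$$

*Proof* Put $\bar c_m=(c_m(s)+c_m(t))/2$ and $g_m=\langle v_m(s),v_m(t)\rangle$, so that $|g_m|\le\bar c_m$. The term $m=1$ contributes $-\frac8{25}(\bar c_1-g_1)\le0$ to the left side. A term $m\ge2$ contributes

$$\tfrac{42}{25}\bar c_m+h_mg_m,\qquad h_m=\tfrac{32}5u^{m-1}\big(1-(\tfrac45)^{m-2}\big).$$

Here $h_2=0$. For $m\ge3$,

$$0\le h_m\le\tfrac{32}5\cdot\tfrac58\cdot\tfrac{m-2}5\le\tfrac{21}{25}(m-2).$$

So the term $m\ge2$ contributes at most $\frac{21}{25}m\bar c_m$. Sum over $m$ and use (4.11). □

*Proof of Theorem 10* Let $\beta$ be attainable at radius $\infty$. Apply Theorem 8 with $q=8/5$ and $S=\{1,q,\dots,q^{L+1}\}$. Write $\rho_i=\rho_{q^i,q^{i+1}}$. For $1\le i\le L$, inequality (4.12) reads

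$$8\rho_i(\tfrac45u)+2c(q^i)\ge6.\tag{5.1}$$

We need one more table. It has $13k$ rows, each of sum $s=q^i$.

- Each of the first $5k$ rows puts all its mass in a column of its own.
- Each of the other $8k$ rows puts $5s/8$ in a new column of its own, and spreads $3s/8$ evenly over the first $5k$ columns.

The column sums are $qs$ and $s/q$, and $\delta\le3ks$. Dividing $D\le\beta\delta$ by $ks$ and letting $k\to\infty$ gives

$$5\rho_{i-1}(u)+5\rho_i(u)+3\rho_i(0)\le3\beta.\tag{5.2}$$

Combining (5.1), Lemma 11 and (5.2),

$$6\le\tfrac{69}{25}\beta+\big[c(q^i)-c(q^{i+1})\big]+\tfrac{16}5\big[\rho_i(u)-\rho_{i-1}(u)\big].$$

Sum over $i=1,\dots,L$. The brackets telescope. Their sums are bounded above independently of $L$, because $c(q)\le\beta/2$ by (4.11) and $\rho_L(u)\le3\beta/5$ by (5.2). Dividing by $L$ and letting $L\to\infty$ gives $6\le69\beta/25$. □

## 6 The local constant is $2+\Theta(\sqrt\varepsilon)$

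**Theorem 12** *For $0<\varepsilon\le\frac12$,*

$$2+\frac{\sqrt\varepsilon}{34}-\frac\varepsilon2\ \le\ \beta(\varepsilon)\ \le\ 2+2\sqrt\varepsilon.$$

Since $\beta(\varepsilon)$ is nondecreasing, the limiting value 2 is not attainable at any positive radius.

*Geometric ideas* If $\beta$ is close to 2, small transfers of points use up almost all of the upper bound. The vectors $v_1(s),v_2(s)$ must then vary slowly with $s$. On the other hand, (4.12) requires them to separate. The two demands conflict when sizes differ by a relative amount of order $\sqrt\varepsilon$.

Write $\beta=2+\eta$. By (4.11), $\eta\ge0$ and

$$c(s)\le1+\frac\eta2,\qquad\sum_{m\ge2}(m-1)c_m(s)\le1+\eta,\qquad\sum_{m\ge3}c_m(s)\le\eta.\tag{6.1}$$

Let $\Delta(s,t)$ be the Euclidean distance between $(v_1(s),v_2(s))$ and $(v_1(t),v_2(t))$.

**Lemma 13** *For $0\le u\le1$,*

$$\rho_{s,t}(u)\ge1-u+\tfrac u2\Delta(s,t)^2.$$

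*If also $u^2\le\frac12$, then*

$$\rho_{s,t}(u)\le1-u+2\eta+\tfrac12\Delta(s,t)^2.$$

*Proof* With $\bar c_m$ as in Lemma 11,

$$\rho_{s,t}(u)=\sum_{m\ge2}(1-u^{m-1})\bar c_m+\frac12\sum_{m\ge1}u^{m-1}\|v_m(s)-v_m(t)\|^2.$$

For $m\ge2$ we have $1-u\le1-u^{m-1}\le(m-1)(1-u)$. So the first sum lies between $1-u$ and $(1-u)(1+\eta)$. In the second, the terms $m=1,2$ contribute between $u\Delta^2/2$ and $\Delta^2/2$. If $u^2\le\frac12$, a term $m\ge3$ contributes at most $\bar c_m$, and these add up to at most $\eta$. □

*Proof of Theorem 12* The upper bound is in Theorem 4. For the lower bound, let $\beta=2+\eta$ be attainable at radius $\varepsilon$. Put $j=\lfloor\sqrt{2/\varepsilon}\rfloor+1$ and $h=1/j^2$, so that $j\ge3$ and $2h<\varepsilon$. Apply Theorem 8 with $S=\{1,1+h,\dots,1+jh\}$.

For consecutive sizes $s,s+h$, the table $\begin{pmatrix}s&h\\0&s\end{pmatrix}$ has $\delta=h$, so the upper bound of Theorem 8 applies. With $u=(1+h/s)^{-1/2}$, Lemma 13 gives

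$$
\begin{aligned}
(2+\eta)h&\ge2s\,\rho_{s,s+h}(u)+h\,\rho_{s+h,s+h}\Big(\frac h{s+h}\Big)\\
&\ge2s(1-u)+su\,\Delta(s,s+h)^2+h(1-h).
\end{aligned}
$$

Since $2s(1-u)\ge h-h^2$ and $su\ge\frac12$, we get $\Delta(s,s+h)^2\le2h(\eta+2h)$. Put $t=1+jh=1+1/j$. The triangle inequality over $j$ steps yields

$$\Delta(1,t)^2\le2\eta+4/j^2.$$

Now apply (4.12) to the sizes $1,t$. By Lemma 13, (6.1) and $t\le2$,

$$2-\frac t2\le t\,\rho_{1,t}\Big(\frac{\sqrt t}2\Big)+(2-t)c(1)\le2-\frac{t^{3/2}}2+4\eta+\Delta(1,t)^2.$$

By convexity, $t^{3/2}-t\ge(t-1)/2$. Hence

$$\frac1{4j}\le6\eta+\frac4{j^2}.$$

With $y=\sqrt{\varepsilon/2}$, we have $y-y^2\le1/j\le y$. Therefore

$$\eta\ge\frac y{24}-\frac{17y^2}{24}\ge\frac{\sqrt\varepsilon}{34}-\frac\varepsilon2.\qquad\square$$

## 7 Fixing the labels in advance costs a factor of exactly 3

The most direct way to remove the matching from $d_{ME}$ is to label each clustering before knowing what it will be compared with.

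**Definition 14** A *labeling rule* is a random map assigning to each clustering $X$ of $[n]$ a vector $\ell_X\in\mathbb N^n$ whose level sets are the clusters of $X$. Its distance is

$$d_\ell(X,Y)=\tfrac1n\,\mathbb E\,\#\{i:\ell_X(i)\ne\ell_Y(i)\}.$$

Clusters with equal labels form a matching, so $d_\ell\ge d_{ME}$. Encoding the labels by indicator vectors shows that $d_\ell$ is both an $\ell_1$ metric and a quadratic distance.

**Theorem 15** *For every $n$, some labeling rule has $d_\ell\le3d_{ME}$ on all pairs. Conversely, for every $\beta<3$ and $\varepsilon>0$, there is an $n$ for which no $d_\ell$ satisfies (1.1).*

*Proof outline* A point that moves usually changes its own label, which costs 1. We show that most clusters in a suitable random family contain a point whose removal changes the cluster's label. On average, this costs another 1 at the source of a move and another 1 at its destination.

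**Lemma 16** *Let $w\ge2$, and let $h,g_1,\dots,g_w$ be functions of $w$ independent uniform variables on finite sets. Suppose that $g_i$ does not depend on variable $i$, and that $\Pr[h=a]\le1/K$ for every $a$. Then*

$$\sum_i\Pr[h\ne g_i]\ge1-K^{-1/w}.$$

*Proof* Let $E_a$ be the event $h=g_1=\dots=g_w=a$. The inequality of Loomis and Whitney (1949) bounds $\Pr[E_a]^{w-1}$ by the product of the measures of the $w$ projections of $E_a$ that omit one coordinate. This product is at most $\prod_i\Pr[g_i=a]$. By the arithmetic–geometric mean inequality,

$$\Pr[E_a]\le K^{-1/w}\Pr[E_a]^{(w-1)/w}\le K^{-1/w}\,\frac1w\sum_i\Pr[g_i=a].$$

Summing over $a$, all the functions agree with probability at most $K^{-1/w}$. The union bound finishes the proof. □

*Proof of Theorem 15* For the upper bound, order $[n]$ uniformly at random and label each cluster by its first point. Clusters $x$ and $y$ receive the same label with probability $w_{xy}=p_{xy}/(p_x+p'_y-p_{xy})$. On an optimal matching this equals $1/(1+a_{xy}+b_{xy})$, so Lemma 3(3) applies with $L=1$.

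For the lower bound, take an integer $w\ge2+1/\varepsilon$ and put $K=w^w$. The data set is the grid $[2w-1]\times[K]$. For each row $i$, draw independent uniform permutations $\sigma_i,\tau_i$ of $[K]$. For a set $T$ of $w$ or $w-1$ rows, let $X_T$ have the *left* and *right* clusters

$$\{(i,\sigma_i(k)):i\in T\},\qquad\{(i,\tau_i(k)):i\notin T\},\qquad k\in[K].$$

Choose $T$ uniformly with $|T|=w$, and then $i\in T$ uniformly. One passes from $X_T$ to $X_{T\setminus i}$ by moving the $K$ points of row $i$, one at a time. All clusters keep at least $w-1\ge1/\varepsilon$ points throughout. If (1.1) holds, the triangle inequality shows that at most $\beta K$ points change label in expectation.

Let $A$ and $B$ count the left and right clusters, respectively, whose labels differ between $X_T$ and $X_{T\setminus i}$. To bound $\mathbb EA$, fix the outcome of the rule, the set $T$, all the permutations $\tau$, and an index $k$. Let $h$ be the label of left cluster $k$ in $X_T$, and let $g_i$ be its label in $X_{T\setminus i}$. These are functions of $(\sigma_r)_{r\in T}$, and $g_i$ does not depend on $\sigma_i$.

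Composing all the $\sigma_r$ on the right with one permutation preserves their distribution and the partition $X_T$. It permutes the indices of the $K$ left clusters, which have distinct labels. Hence $\Pr[h=a]\le1/K$ for every $a$, and Lemma 16 gives

$$\mathbb EA\ge\frac Kw\Big(1-\frac1w\Big).$$

The complement of $T\setminus i$ is a uniform set of $w$ rows, and $i$ is a uniform element of it. So the same bound holds for $\mathbb EB$.

Outside row $i$, exactly $(w-1)(A+B)$ points change label. If a point of row $i$ keeps its label, the rest of its former left cluster must take a different one. Thus at least $K-A$ points of row $i$ change label. Altogether,

$$\beta\ge1+\frac{2w-3}w\Big(1-\frac1w\Big)\ge3-\frac5w.$$

For large $w$, this contradicts $\beta<3$. □

## 8 Concluding remarks

A change of normalization removes both the cluster sizes and the locality assumption from the comparison of $d_{ME}$ with a quadratic distance. The resulting constant $93/40$ is within 7% of the best possible. Restricting the upper bound to a shrinking neighborhood lowers the constant toward 2, and the family $Q_\gamma$ does so at the optimal order $\sqrt\varepsilon$. Labeling rules gain nothing from locality, and their best constant is strictly worse than that of general quadratic distances.

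Every finite $\ell_1$ metric is a quadratic distance. Theorems 10 and 15 therefore also place the least $\ell_1$ distortion of $d_{ME}$, taken in the worst case over $n$, between $50/23$ and 3. The lower bound 3 is proved only for labeling rules.

We have not determined the exact value of $\beta(\infty)$, the exact $\ell_1$ distortion, or a sharp coefficient for $\sqrt\varepsilon$ in Theorem 12. Our lower bounds use an unbounded number of clusters, so smaller constants may be possible when that number is fixed.
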